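# A Long Key Can Be as Private as One Record: The Secrecy Capacity of Differential Privacy for i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy protects single records, whereas leakage bounds protect long secrets such as keys. Barthe and Köpf showed that an $\epsilon$-differentially private mechanism can leak an amount of information that is linear in the number $n$ of records. We show that coding changes this picture when the records are i.i.d. over a fixed finite alphabet.

We construct a seedless, polynomial-time function that maps the records to a key of linear length. Up to $o(1)$ in the joint distribution of key and output, every $\epsilon$-differentially private mechanism acts as if the entire key were one record, with the same $\epsilon$. This includes mechanisms designed with knowledge of the function. We determine the threshold rate for such keys. It falls short of the entropy of a record by at most $\epsilon^2/(8\ln 2)$ bits. At every smaller rate, the total Shannon leakage about our key is at most $\epsilon^2/(8\ln2)+o(1)$ bits.

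For uniform bits we prove three further results. The threshold agrees to second order with that of Wyner's binary symmetric wiretap channel. An average-case version of the guarantee holds for approximate differential privacy. Finally, min-entropy leakage remains linear at positive rates, and we determine its optimal value for every key length to within $O(\log n)$ bits.

## I. Introduction

Every confidentiality guarantee refers to a particular kind of secret. Differential privacy [8] refers to one record of a database: no output becomes more than $e^\epsilon$ times as likely when that record changes. Quantitative information flow [21] deals with secrets made of many bits, and bounds what an output reveals about the secret as a whole.

Barthe and Köpf [2] asked whether the first kind of guarantee yields the second. They found the exact answer for a one-bit input. For $n$ bits they showed that no bound can be independent of $n$, because randomized response on every bit is $\epsilon$-differentially private and has linear leakage. The worst case for min-entropy leakage is now known exactly [1]. These results suggest that differential privacy is poorly suited to long secrets.

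They do, however, take the secret to be the input itself. In this paper the secret is a *key* $S=f(X)$ derived from the input $X$. The function $f$ is public and is fixed first. The adversary then chooses any $\epsilon$-differentially private mechanism. This mechanism sees all of $X$, can compute $S$, and can correlate its noise arbitrarily. In particular, it can run any mechanism that is $\epsilon$-differentially private when $S$ is treated as one record. The best one can hope for is that the adversary can do nothing more.

We show that this can be achieved asymptotically, and we determine how long the key can be.

For $n$ uniform bits, the threshold is $n\,h(p)$ bits, where $h$ is the binary entropy and $p=1/(1+e^\epsilon)$. This is Wyner's secrecy capacity [22] against an eavesdropper who sees each bit flipped independently with probability $p$. Thus, apart from the unavoidable one-record attack, the whole class of $\epsilon$-differentially private mechanisms costs no more key length than this one channel. The agreement extends to the term of order $\sqrt n$. Wyner's codes are linear, but we show that no linear map has our guarantee at a positive rate.

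For i.i.d. records over any fixed finite alphabet, the threshold rate is the least entropy that an $\epsilon$-differentially private mechanism on one record can leave in that record. Below it, the worst-case Shannon leakage about our key converges to an explicit constant, which is optimal. For example, with $\epsilon=1$ and uniform 64-bit records, the key can have $63.8n$ bits, and its worst-case leakage tends to about $0.178$ bits in total.

The construction has two stages. The first uses syndromes of Hamming codes as imperfect seeds for extractors, and produces a string whose entropy is essentially within a constant of its length. The second takes one step on an expander, in a direction given by a further syndrome. One changed record can select any direction, and this reduces the constant to exactly that of a single record.

Our guarantee is asymptotic, is an average over the key, and has an inverse-polynomial error. We show that the last two restrictions are necessary. Min-entropy leakage is sensitive to far smaller probabilities, so we treat it separately. For uniform bits we show that a random function is optimal, within a factor $O(n^2)$, against guessing attacks of every size.

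In summary, (i) we construct keys of optimal rate that are as private as one record, (ii) we derive the optimal domain-size-independent bound on their Shannon leakage, and (iii) for uniform bits, we determine the best min-entropy leakage achievable at each key length.

Section II fixes notation and Section III sets up the model. Section IV treats uniform bits, Section V treats general records, and Section VI treats guessing attacks. Sections VII and VIII discuss related work and conclude.

## II. Preliminaries

Logarithms are to base 2, $v_+=\max(v,0)$, and $\Phi$ is the standard normal distribution function. Asymptotic statements are for $n\to\infty$ with $\epsilon$ and the record distribution fixed. Error terms never depend on the mechanism.

### A. Leakage

A mechanism is a channel $W(y|x)$ with finite range, and $Y$ denotes its output. The *Shannon leakage* about a secret $S$ is $I(S;Y)$. If $S$ is uniform on $K$ values, its *min-entropy leakage* is $\log(KV)$, where $V$ is the best probability of guessing $S$ from $Y$. This equals the maximal leakage of the channel from $S$ to $Y$ [2, Theorem 1].

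### B. Differential Privacy

Two inputs are *neighbors* if they differ in one record.

**Definition 1.** *For a channel $W$ and $\epsilon\ge0$, let*

$$\delta_W(\epsilon)=\max_{x,x'\text{ neighbors}}\ \sum_y\big(W(y|x)-e^\epsilon W(y|x')\big)_+ .$$

*The channel is $(\epsilon,\delta)$-differentially private if $\delta_W(\epsilon)\le\delta$. It is $\epsilon$-differentially private if $\delta_W(\epsilon)=0$.*

A nonnegative vector $a$ is *$\epsilon$-flat* if $a(s)\le e^\epsilon a(s')$ for all $s,s'$. A channel $L$ is *$\epsilon$-local* if $s\mapsto L(y|s)$ is $\epsilon$-flat for every $y$. This is differential privacy with the whole input counted as one record.

Put $p=1/(1+e^\epsilon)$, and let $\nu_m$ be the law of $m$ independent Bernoulli$(p)$ bits. *Randomized response* outputs $X\oplus N$ with $N\sim\nu_n$. The variable $-\log\nu_n(N)$ is a sum of $n$ i.i.d. terms with mean $h(p)$ and standard deviation

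$$\sigma=\sqrt{p(1-p)}\;\epsilon\log e .$$

The next two elementary lemmas are proved in the appendix.

**Lemma 1.** *Let $\epsilon>0$, $v=\epsilon/(1-e^{-\epsilon})$ and $I_\epsilon=(v-1-\ln v)\log e$. If $P,Q$ are distributions and $Q/P$ is $\epsilon$-flat, then*

$$\mathrm{KL}(Q\|P)\le I_\epsilon\le\epsilon^2/(8\ln 2).$$

*The value $I_\epsilon$ is approached when $P$ is uniform on a growing set.*

**Lemma 2.** *Let $F_1,\dots,F_M\ge0$ satisfy $F_j(x)\le e^\epsilon F_j(x')$ for all neighbors, and suppose $\sum_jF_j\le 1/2$. The channel that outputs $j$ with probability $F_j(x)$, and a dummy symbol otherwise, is $\epsilon$-differentially private.*

### C. Extractors and Expanders

A map $\mathrm{Ext}(z,u)$ is a *$(t,\eta)$-extractor* if its output is within total variation distance $\eta$ of uniform whenever $z$ has min-entropy at least $t$ and the seed $u$ is uniform and independent. It is *strong* if this remains true when the seed is appended to the output. We use three published constructions, all computable in polynomial time.

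**Fact 1** ([11]). *For $t\le m$ and $\eta>0$, there is a $(t,\eta)$-extractor on $m$ bits with seed length $O(\log(m/\eta))$ and at least $t/2$ output bits.*

**Fact 2** ([17], see also [4]). *For $t\le m$ and $\eta>0$, there is a strong $(t,\eta)$-extractor on $m$ bits that is $\mathbb F_2$-linear for each seed. It has seed length $d=O(\log^3(m/\eta))$ and $t-O(d)$ output bits.*

We may take all these linear maps to be surjective. A seed whose map is not surjective already contributes distance at least $1/2$, so replacing its map by a projection at most doubles $\eta$.

**Fact 3** (Margulis, Gabber and Galil; see [13, Section 8]). *For every $q$ there are eight explicit affine permutations of $\mathbb Z_q^2$, closed under inversion, whose averaging operator has $\ell_2$-norm at most $5\sqrt2/8$ on vectors of mean zero.*

## III. Comparing a Key with a Record

### A. The Model

Let $X$ be a random database, let $f$ map databases to $\{0,1\}^k$, and put $S=f(X)$ and $K=2^k$. We call $f$ *balanced* if all its fibers have the same size.

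**Definition 2.** *The defect of $f$ is*

$$\Delta_\epsilon(f)=\sup_W\ \min_L\ d_{\rm TV}\big((S,Y),\,(S^*,L(S^*))\big).$$

*Here $W$ ranges over $\epsilon$-differentially private channels, $Y$ is the output of $W$ on $X$, $L$ ranges over $\epsilon$-local channels, and $S^*$ is uniform on $\{0,1\}^k$.*

A small defect transfers the one-record guarantee to the key. For instance, any balanced predicate of $S$ can be guessed with probability at most $e^\epsilon/(1+e^\epsilon)+\Delta_\epsilon(f)$. Up to the defect, this is the bound that [2] proves for $n=1$.

We write $a_y$ for the posterior distribution of $S$ given $Y=y$. To bound the defect, it suffices to approximate these posteriors. The proof is in the appendix.

**Lemma 3.** *Suppose there are $\epsilon$-flat vectors $\tilde a_y$, not necessarily normalized, with $\mathbb E\|a_Y-\tilde a_Y\|_1\le\eta$. Then some $\epsilon$-local $L$ satisfies*

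$$d_{\rm TV}\big((S,Y),(S^*,L(S^*))\big)\le\eta+d_{\rm TV}(S,S^*).$$

### B. Unavoidable Attacks

If $L$ is $\epsilon$-local, then $L\circ f$ is $\epsilon$-differentially private. Hence the parameter $\epsilon$ of $L$ in Definition 2 cannot be lowered. Our bounds on the key length come from the following observation.

**Lemma 4.** *Let $W$ be $\epsilon$-differentially private, and let each $T_y$ be a list of at most $\ell$ keys. Then $\Delta_\epsilon(f)\ge\Pr[S\in T_Y]-e^\epsilon\ell/K$.*

*Proof:* For a uniform key and an $\epsilon$-local channel, every posterior is $\epsilon$-flat. It therefore gives each key probability at most $e^\epsilon/K$. ■

The average over keys in Definition 2 cannot be replaced by a maximum. To see this, let $X$ be uniform on $\{0,1\}^n$, let $f$ be balanced, and write $v_r$ for the volume of a Hamming ball of radius $r$. Fix a key $s_0$. By Lemma 2, a mechanism may output 1 with probability $\frac12e^{-\epsilon\,\mathrm{dist}(x,f^{-1}(s_0))}$. This probability is $1/2$ for the key $s_0$. Its average over all keys is at most $v_r/K+e^{-\epsilon r}$ for every $r$, and so tends to zero when $k/\log n\to\infty$.

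We next show that linear coset coding does not suffice.

**Proposition 1.** *Let $X$ be uniform on $\{0,1\}^n$, and fix $R,\epsilon>0$. For large $n$, every linear $f$ with $k\ge Rn$ has defect at least a positive constant depending only on $R$ and $\epsilon$.*

*Proof:* If $f$ is not surjective, its defect is at least $1/2$. Otherwise, split the columns of its matrix into $j=\lceil4/R\rceil$ groups of size at most $k/2$. The functionals vanishing on any one group form a space of dimension at least $k/2\ge j$. We can therefore choose independent functionals $\varphi_1,\dots,\varphi_j$, with $\varphi_i$ vanishing on group $i$.

Let $A_0$ and $A_1$ be the sets of keys on which all $\varphi_i$ equal 0 and 1, respectively. Each has density $2^{-j}$. A bit flip preserves some $\varphi_i\circ f$, so it cannot lead from $f^{-1}(A_0)$ to $f^{-1}(A_1)$. By Lemma 2 we may output 1 with probability $\frac12$ on $A_0$, $\frac12e^{-2\epsilon}$ on $A_1$, and $\frac12e^{-\epsilon}$ elsewhere. Then

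$$\Pr[Y=1,S\in A_0]-e^\epsilon\Pr[Y=1,S\in A_1]=2^{-j-1}(1-e^{-\epsilon}).$$

For an $\epsilon$-local channel the left side is at most zero. So the defect is at least the right side divided by $1+e^\epsilon$. ■

## IV. Keys as Private as One Record: The Case of Uniform Bits

In this section we construct functions $f_{n,k}:\{0,1\}^n\to\{0,1\}^k$ that do not depend on $\epsilon$. We show that their defect is asymptotically optimal for every $k$ and every fixed $\epsilon$.

### A. The Construction

If $n$ is small or $k>n-\sqrt n$, let $f_{n,k}$ output the first $k$ bits. Otherwise we may assume that $k$ is even. For odd $k$ we derive $k+1$ bits and discard one, which does not increase the distances and divergences that we bound.

Let $j=\lfloor(\log n)/9\rfloor$ and $D=8^j$, so that $n^{1/3}/8\le D\le n^{1/3}$. Identify $\{0,1\}^k$ with $\mathbb Z_q^2$ for $q=2^{k/2}$. Words of length $j$ in the permutations of Fact 3 give permutations $\pi_u$, indexed by $u\in\{0,1\}^{3j}$. Their averaging operator $\mathcal A$ is symmetric. On vectors of mean zero it has norm at most

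$$\lambda=(5\sqrt2/8)^j=O(n^{-1/60}).$$

A *Hamming block* consists of $D-1$ bits $x_v$, indexed by the nonzero $v\in\{0,1\}^{3j}$. Its *syndrome* is $\bigoplus_v x_vv$. Flipping the bit $x_v$ adds $v$ to the syndrome.

We split the input as

$$X=(Z,\ Z',\ B_0,B_1,\dots,B_c).$$

Here $Z'$ has $\lceil n^{1/3}\rceil$ bits, each $B_i$ is a Hamming block with syndrome $U_i$, and $c$ is an absolute constant. The part $Z$ has $n_0=n-O(n^{1/3})$ bits. We call the coordinates outside $Z$ *auxiliary*. The key is computed in three steps:

$$V=\mathrm{Ext}_1(Z',(U_1,\dots,U_c)),\qquad G=\mathrm{Ext}_2(Z,V),\qquad S=\pi_{U_0}(G).$$

The map $\mathrm{Ext}_2$ is a surjective linear $(t,2n^{-2})$-extractor from Fact 2. It has $k$ output bits, seed length $d=O(\log^3n)$, and $t=k+O(\log^3n)\le n_0$.

The map $\mathrm{Ext}_1$ is a $(t',n^{-2})$-extractor from Fact 1, with $t'=\lceil n^{1/4}\rceil$ and output truncated to $d$ bits. Its seed has $O(\log n)$ bits, so a constant number $c$ of syndromes suffices. Surplus seed bits are ignored.

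For fixed auxiliary coordinates, $Z\mapsto S$ is a surjective linear map followed by a permutation. Hence $f_{n,k}$ is balanced, and a uniform preimage of any key can be sampled by linear algebra. The construction can therefore also be used to store a given uniform key.

### B. Condensing

We state the lemmas for an arbitrary joint distribution of $X\in\{0,1\}^n$ and $Y$. Coordinate $i$ is *$(\epsilon,\delta)$-hidden* if

$$\sum_{x,y}\big(\Pr[x,y]-e^\epsilon\Pr[x\oplus e_i,y]\big)_+\le\delta .$$

If $X$ is uniform and $W$ is $(\epsilon,\delta)$-differentially private, every coordinate is $(\epsilon,\delta)$-hidden.

We measure concentration of a posterior by its *excess* over a level $\theta$:

$$\mathrm{ex}_\theta(A|C)=\mathbb E_C\sum_a\big(\Pr[A=a\,|\,C]-\theta\big)_+ .$$

The inner sum equals $\max_T(\Pr[A\in T\,|\,C]-\theta|T|)$. The excess is at most the probability that the actual value of $A$ has conditional probability greater than $\theta$.

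**Lemma 5.** *Let $U$ be the syndrome of a Hamming block of $(\epsilon,\delta)$-hidden coordinates. Let $C$ be a function of $Y$ and of the coordinates outside the block, and put $q(\omega,u)=\Pr[C=\omega,U=u]$. Then for every $v$,*

$$\sum_{\omega,u}\big(q(\omega,u)-e^\epsilon q(\omega,u\oplus v)\big)_+\le\delta. \tag{1}$$

*Consequently $\mathrm{ex}_{e^\epsilon/D}(U|C)\le\delta$. If $\delta=0$, each $q(\omega,\cdot)$ is $\epsilon$-flat.*

*Proof:* The case $v=0$ is trivial. Otherwise, flipping coordinate $v$ fixes $C$ and adds $v$ to $U$. Grouping the terms in the definition of a hidden coordinate gives (1). The bound on the excess follows by averaging (1) over $v$ and using convexity. ■

**Lemma 6.** *Let $A$ consist of $m$ coordinates that are $(\epsilon,\delta)$-hidden. Let $C$ be a function of $Y$ and of the other coordinates.*

1) *If $\delta=0$, the law of $A$ given any value of $C$ is a convex combination of rearrangements of $\nu_m$.*
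2) *If $0<\gamma<1$ and $t\le(1-\gamma)mh(p)-m^{2/3}$, then $\mathrm{ex}_{2^{-t}}(A|C)\le\delta/\gamma+3m^{-1/3}$.*

*Proof:* Let $q_i\le1/2$ be the probability of the less likely value of $A_i$, given $C$ and $A_1,\dots,A_{i-1}$. Put

$$\xi_i=(1-q_i-e^\epsilon q_i)_+=(1-q_i/p)_+ .$$

The argument for (1), applied to a single bit, gives $\mathbb E\xi_i\le\delta$.

For 1), all conditional biases lie in $[p,1-p]$. At each node of the binary tree of prefixes, independently replace the bias by $p$ or $1-p$ so as to preserve its mean. Every resulting law is a rearrangement of $\nu_m$, and their average is the original law.

For 2), concavity gives $h(q_i)\ge h(p)(1-\xi_i)$. By Markov's inequality, $\sum_ih(q_i)\ge(1-\gamma)mh(p)$ except with probability $\delta/\gamma$. The difference $-\log\Pr[A|C]-\sum_ih(q_i)$ is a sum of $m$ martingale differences. Each has variance at most $2\max_{q\le1}q\log^2q<3$. By Chebyshev's inequality, the difference is below $-m^{2/3}$ with probability at most $3m^{-1/3}$. ■

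The next lemma is a form of the known principle that an extractor with a nearly uniform seed is a condenser (see [7], [10]).

**Lemma 7.** *For all random variables $A,U,C$,*

$$\mathrm{ex}_{\theta\theta'}((A,U)|C)\le\mathrm{ex}_\theta(A|C)+\mathrm{ex}_{\theta'}(U|C,A).$$

*If $\mathrm{Ext}$ is a $(t,\eta)$-extractor with at least $t$ input bits, $d$ seed bits and $m$ output bits, then*

$$\mathrm{ex}_{\kappa2^{-m}}(\mathrm{Ext}(A,U)|C)\le\mathrm{ex}_{2^{-t}}(A|C)+\mathrm{ex}_{\kappa2^{-d}}(U|C,A)+\kappa\eta .$$

*Proof:* Fix the value of $C$. Replace $\Pr[a]\Pr[u|a]$ by $\min(\Pr[a],\theta)\min(\Pr[u|a],\theta')$. On average over $C$, the mass removed is at most the sum of the two excesses. This proves the first claim.

Now take $\theta=2^{-t}$ and $\theta'=\kappa2^{-d}$. The remaining measure is dominated by $\kappa$ times the product of a source of min-entropy $t$ and a uniform seed. Its image therefore gives each set $T$ mass at most $\kappa(|T|2^{-m}+\eta)$. ■

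From now on, put

$$\kappa=e^{c\epsilon},\qquad\beta=\mathrm{ex}_{2^{-t}}(Z|Y),\qquad\rho=\mathrm{ex}_{\kappa/K}(G|Y).$$

**Lemma 8.** *Suppose all auxiliary coordinates are $(\epsilon,\delta)$-hidden, and $n$ is large in terms of an upper bound on $\epsilon$. Then $\rho\le\beta+(c+2)\delta+o(1)$. If $\delta=0$, then $\rho\le\beta+3\kappa/n^2$.*

*Proof:* Lemma 5 and the first part of Lemma 7 give

$$\mathrm{ex}_{\kappa/D^c}\big((U_1,\dots,U_c)\,|\,Y,Z,Z'\big)\le c\delta .$$

Apply the second part of Lemma 7 to $\mathrm{Ext}_1$ with $C=(Y,Z)$, and then to $\mathrm{Ext}_2$ with $C=Y$. We obtain

$$\rho\le\beta+\mathrm{ex}_{2^{-t'}}(Z'|Y,Z)+c\delta+3\kappa/n^2 .$$

By Lemma 6.2 with $\gamma=1/2$, the second term is at most $2\delta+o(1)$. If $\delta=0$, it vanishes by Lemma 6.1, since $(1-p)^{n^{1/3}}\le2^{-t'}$ for large $n$. ■

### C. Flattening

Lemma 8 bounds the posterior of $G$ from above only, and with the factor $e^{c\epsilon}$. The expander step turns this into a two-sided bound with ratio exactly $e^\epsilon$.

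**Lemma 9.** *Suppose all auxiliary coordinates are $(\epsilon,0)$-hidden. Then there are $\epsilon$-flat vectors $\tilde a_y$, with entries at most $e^\epsilon/K$, such that*

$$\mathbb E\|a_Y-\tilde a_Y\|_1\le\rho+e^\epsilon\sqrt\kappa\,\lambda .$$

*Moreover, $\mathrm{ex}_{e^\epsilon\kappa/K}(S|Y)\le\rho$.*

*Proof:* Fix $y$ and let $q(g,u)=\Pr[G=g,U_0=u\,|\,Y=y]$. Since $G$ does not depend on $B_0$, Lemma 5 shows that each row $q(g,\cdot)$ is $\epsilon$-flat. Scale down every row whose sum exceeds $\kappa/K$ so that its sum equals $\kappa/K$. Call the result $q'$. Its rows are still $\epsilon$-flat, and the mass $\rho_y$ removed satisfies $\mathbb E\rho_Y=\rho$.

Define

$$w(g)=D\min_uq'(g,u),\qquad a'(s)=\sum_uq'(\pi_u^{-1}(s),u).$$

The vector $a_y-a'$ is nonnegative and has mass $\rho_y$. Since $w(g)/D\le q'(g,u)\le e^\epsilon w(g)/D$, we have pointwise

$$\mathcal Aw\le a'\le e^\epsilon\mathcal Aw. \tag{2}$$

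Also $w\le\kappa/K$ and $\sum_gw(g)\le1$. In particular $a'\le e^\epsilon\kappa/K$, which proves the last claim.

Let $\bar w\le1/K$ be the mean entry of $w$. Then

$$\|\mathcal Aw-\bar w\|_1\le\sqrt K\,\lambda\,\|w\|_2\le\sqrt\kappa\,\lambda .$$

Obtain $\tilde a_y$ by clipping $a'$ to the interval $[\bar w,e^\epsilon\bar w]$. By (2), entry $s$ changes by at most $e^\epsilon|\mathcal Aw(s)-\bar w|$. Summing over $s$ completes the proof. ■

### D. The Threshold

**Theorem 1.** *Let $X$ be uniform on $\{0,1\}^n$ and fix $\epsilon>0$. The following hold uniformly in $1\le k\le n$.*

1) *The polynomial-time function $f_{n,k}$ satisfies*

$$\Delta_\epsilon(f_{n,k})\le\Phi\Big(\frac{k-nh(p)}{\sigma\sqrt n}\Big)+O(n^{-1/60}).$$

2) *Every $f:\{0,1\}^n\to\{0,1\}^k$ satisfies*

$$\Delta_\epsilon(f)\ge\Phi\Big(\frac{k-nh(p)}{\sigma\sqrt n}\Big)-O\Big(\frac{\log n}{\sqrt n}\Big).$$

*Proof:* For 1), the case $k>n-\sqrt n$ is trivial, because the value of $\Phi$ is then $1-e^{-\Omega(n)}$. Otherwise, Lemma 6.1 and convexity give

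$$\beta\le\sum_z\big(\nu_{n_0}(z)-2^{-t}\big)_+\le\Pr_{N\sim\nu_{n_0}}\big[-\log\nu_{n_0}(N)<t\big].$$

Recall that $n_0=n-O(n^{1/3})$ and $t=k+O(\log^3n)$. By the Berry–Esseen theorem, the last probability is within $O(n^{-1/6})$ of the stated value of $\Phi$. Since $S$ is uniform, Lemmas 8, 9 and 3 give the claim.

For 2), use randomized response. The set $A=\{z:\nu_n(z)\ge n/K\}$ has at most $K/n$ elements. The list $T_y=f(y\oplus A)$ contains $S$ whenever the noise $N$ lies in $A$. By Lemma 4,

$$\Delta_\epsilon(f)\ge\Pr[-\log\nu_n(N)\le k-\log n]-e^\epsilon/n .$$

The Berry–Esseen theorem completes the proof. ■

Thus the defect can tend to zero if and only if $(nh(p)-k)/\sqrt n\to\infty$. The proof of 2) does not use the distribution of $X$, so it also covers schemes that store the key with an arbitrary randomized encoder.

### E. Approximate Differential Privacy

The same function transfers the whole curve $\delta_W(\cdot)$ from neighboring inputs to a random pair of keys. For uniform $X$, let $P(y|s)$ be the induced channel from $S$ to $Y$, and put

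$$\bar\delta(\epsilon')=\frac1{K^2}\sum_{s,s'}\sum_y\big(P(y|s)-e^{\epsilon'}P(y|s')\big)_+ .$$

**Theorem 2.** *Fix $\epsilon>0$ and $0<\gamma<1$. Let $X$ be uniform on $\{0,1\}^n$, let $k\le(1-\gamma)nh(p)$, and let $S=f_{n,k}(X)$. For every channel $W$ and every $\epsilon'\ge0$,*

$$\bar\delta(\epsilon')\le\delta_W(\epsilon')+(1+e^{\epsilon'})\Big(\frac{(c+4)\,\delta_W(\epsilon)}{\gamma}+o(1)\Big),$$

*where the $o(1)$ term depends only on $n$, $\epsilon$ and $\gamma$.*

*Proof:* Lemma 6.2 with parameter $\gamma/2$ gives $\beta\le2\delta_W(\epsilon)/\gamma+o(1)$. By Lemma 8, $\rho\le(c+4)\delta_W(\epsilon)/\gamma+o(1)$.

Let $E_y=\{(s,s'):P(y|s)>e^{\epsilon'}P(y|s')\}$, and let $S^*$ be an independent uniform key. Then

$$\bar\delta(\epsilon')=\Pr[(S,S^*)\in E_Y]-e^{\epsilon'}\Pr[(S^*,S)\in E_Y]. \tag{3}$$

Replace $S^*$ by $\pi_{U^*}(G)$, where $U^*$ is independent and uniform. Writing $q$ for the law of $(Y,G,U_0)$, the right side of (3) becomes

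$$\frac1D\sum_v\sum_{y,g,u}\mathbf 1\big[(\pi_u(g),\pi_{u\oplus v}(g))\in E_y\big]\big(q(y,g,u)-e^{\epsilon'}q(y,g,u\oplus v)\big).$$

By (1) with parameter $\epsilon'$, this is at most $\delta_W(\epsilon')$.

It remains to bound the effect of the replacement. For each $y$, order the keys by $P(y|s)$. Every row or column section of $E_y$ is an initial segment in this order, or the complement of one. Hence each probability in (3) changes by at most $\mathbb E\,d_Y(G)$, where

$$d_y(g)=\max_{T\text{ initial segment}}\Big|\Pr[\pi_{U^*}(g)\in T]-|T|/K\Big| .$$

For one fixed $T$, the deviation has mean square at most $\lambda^2$ over uniform $g$. Let $J=\lceil\lambda^{-2/3}\rceil$. Restrict the maximum to segments whose sizes are multiples of $\lceil K/J\rceil$. This lowers it by at most $1/J$, and leaves at most $J$ nonempty segments. So the uniform average of $d_y$ is at most $1/J+\lambda\sqrt J\le3\lambda^{2/3}$. Since $d_y\le1$, we obtain $\mathbb E\,d_Y(G)\le\rho+3\kappa\lambda^{2/3}$. ■

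Letting first $n$ and then $\epsilon$ tend to infinity gives the following. It covers, for example, Gaussian and Rényi differential privacy with fixed parameters.

**Corollary 1.** *Let $\delta(\cdot)$ be a fixed function that tends to zero at infinity. Let $X$ be uniform, $k=o(n)$ and $S=f_{n,k}(X)$. For every fixed $\epsilon'\ge0$, all channels with $\delta_W\le\delta$ satisfy $\bar\delta(\epsilon')\le\delta(\epsilon')+o(1)$.*

## V. Keys from Records with an Arbitrary Distribution

In this section $X$ consists of $n$ independent records with a common law $P$ on a finite alphabet, where $P$ is not a point mass. We write records as $b$-bit strings, in such a way that the first bit is not almost surely constant. Define

$$H_\epsilon(P)=\min\big\{H(X_1\,|\,L(X_1)) : L\text{ is }\epsilon\text{-local}\big\},\qquad X_1\sim P .$$

By Lemma 1, $H_\epsilon(P)\ge H(P)-I_\epsilon$. For a uniform bit, $H_\epsilon(P)=h(p)$.

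### A. The Secrecy Capacity

Biased bits cannot serve as auxiliary coordinates, because their bias would be added to $\epsilon$. Parities of groups of records avoid this loss. The proof of the next lemma is in the appendix.

**Lemma 10.** *Consider $m$ independent records with law $P$, and let $\theta$ be the probability that a first bit is 1. Suppose $\tau=(m+1)|1-2\theta|^m<1$. Let $F\ge0$ be a function of the records that changes by a factor of at most $e^\epsilon$ between neighbors, and let $\mathrm{par}$ be the parity of their first bits. Then $\mathbb E[F\,\mathbf 1_{\mathrm{par}=0}]$ and $\mathbb E[F\,\mathbf 1_{\mathrm{par}=1}]$ differ by a factor of at most $e^\epsilon/(1-\tau)$.*

**Theorem 3** (Secrecy Capacity). *Fix $P$, $\epsilon>0$ and $R>0$, and let $k=\lfloor Rn\rfloor$.*

1) *If $R<H_\epsilon(P)$, there is a polynomial-time family of $k$-bit keys $f$ with $\Delta_\epsilon(f)=O(n^{-1/60})$. The function $f$ depends only on $n$, $k$ and $b$.*
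2) *If $R>H_\epsilon(P)$, every family of $k$-bit keys has $\Delta_\epsilon(f)\to1$.*

*Proof:* For 1), we use $f_{n',k}$ with $n'=bn+\lceil n^{2/3}\rceil$. It has $O(n^{1/3})$ auxiliary coordinates. Assign to each of them its own group of $\lceil n^{1/3}\rceil$ records, and set the coordinate to the parity of the first bits in that group. Let $Z$ consist of the other $n-O(n^{2/3})$ records, padded with zeros.

Fix an $\epsilon$-differentially private $W$. Apply Lemma 10 to one group, with $F=W(y|\cdot)$ and all other records fixed, and then sum over those records. This shows that every auxiliary coordinate is $(\epsilon+\tau_n,0)$-hidden, where $\tau_n=e^{-\Omega(n^{1/3})}$.

We next show that $\beta=e^{-\Omega(n)}$. Let $\mathcal Q$ be the polytope of distributions $Q$ on the support of $P$ for which $Q/P$ is $\epsilon$-flat. By Bayes' rule, $\epsilon$-local channels correspond to ways of writing $P$ as a mixture of posteriors in $\mathcal Q$. So $H_\epsilon(P)$ is the value at $P$ of the lower convex envelope of $H$ on $\mathcal Q$. As $P$ lies in the relative interior of $\mathcal Q$, there is a function $\chi$ with

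$$H(Q)\ge H_\epsilon(P)+\mathbb E_Q\chi-\mathbb E_P\chi\qquad\text{for all }Q\in\mathcal Q .$$

Let $X_1,X_2,\dots$ be the records in $Z$, and let $Q_i$ be the law of $X_i$ given $Y$ and $X_1,\dots,X_{i-1}$. Independence and privacy imply $Q_i\in\mathcal Q$. Hence $-\log Q_i(X_i)-\chi(X_i)$ is bounded and has conditional mean at least $H_\epsilon(P)-\mathbb E_P\chi$. Apply Azuma's inequality to the sum of these terms, and Hoeffding's inequality to $\sum_i\chi(X_i)$. Except with probability $e^{-\Omega(n)}$, we get

$$-\log\Pr[Z|Y]=\sum_i-\log Q_i(X_i)\ge n\,\frac{R+H_\epsilon(P)}2>t .$$

This proves the bound on $\beta$, and Lemma 8 gives $\rho=O(n^{-2})$.

By Lemma 9, the posteriors of $S$ are on average within $O(n^{-1/60})$ of $(\epsilon+\tau_n)$-flat vectors. Clipping each such vector at $e^\epsilon$ times its minimum makes it $\epsilon$-flat, at cost $O(\tau_n)$.

For a constant channel, the auxiliary coordinates are $(\tau_n,0)$-hidden. The same argument then shows that the law of $S$ is within $O(n^{-1/60})$ of a $\tau_n$-flat vector, and hence of the uniform distribution. Lemma 3 completes the proof of 1).

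For 2), apply a channel attaining $H_\epsilon(P)$ to each record independently. The result is $\epsilon$-differentially private. Choose $R'$ with $H_\epsilon(P)<R'<R$. By the law of large numbers, with probability tending to 1 the database has posterior probability at least $2^{-nR'}$. There are at most $2^{nR'}$ such databases for each output. Apply Lemma 4 to their images under $f$. ■

### B. A Domain-size-independent Bound for the Leakage

Closeness in total variation does not by itself bound mutual information on a large domain. The last claim of Lemma 9 supplies the missing tail estimate.

**Corollary 2.** *For $0<R<H_\epsilon(P)$, the key of Theorem 3 satisfies*

$$\sup_W I(S;Y)=I_\epsilon+o(1),$$

*where $W$ ranges over all $\epsilon$-differentially private channels. No asymptotically uniform key of growing length achieves a smaller constant.*

*Proof:* Let $\psi(v)=v\log v$. For an independent uniform key $S^*$, put $\varphi=Ka_Y(S^*)$ and $\tilde\varphi=K\tilde a_Y(S^*)$, using the $\epsilon$-flat vectors from the last proof. Then

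$$I(S;Y)\le k-H(S|Y)=\mathbb E\psi(\varphi).$$

By Lemma 9, there is a constant $\Lambda\ge1$ such that

$$\tilde\varphi\le\Lambda,\qquad\mathbb E(\varphi-\Lambda)_+=O(n^{-2}),\qquad\mathbb E|\varphi-\tilde\varphi|=o(1).$$

We have $\varphi\le K$, and $\psi'\le k+2$ on $[1,K]$. Also, $\psi$ is uniformly continuous on $[0,\Lambda]$. Therefore

$$\mathbb E\psi(\varphi)\le\mathbb E\psi(\min(\varphi,\Lambda))+O(1/n)=\mathbb E\psi(\tilde\varphi)+o(1).$$

Let $m_y=\|\tilde a_y\|_1$. Lemma 1 gives $\mathbb E[\psi(\tilde\varphi)\,|\,Y=y]\le m_yI_\epsilon+\psi(m_y)$. As $m_Y$ is bounded and tends to 1 in mean, the upper bound follows.

For the lower bound, take any asymptotically uniform key and fix $j$. Output the first $j$ bits of the key, XORed with noise $N$ that has an $\epsilon$-flat law. The leakage tends to $j-H(N)$. By Lemma 1, this can be made arbitrarily close to $I_\epsilon$. ■

## VI. Bounds on the Min-entropy Leakage of Keys

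We return to uniform $X\in\{0,1\}^n$, and consider attacks whose success probability may be exponentially small. For balanced $f$, let $V_\epsilon(f,\ell)$ be the supremum of $\Pr[S\in T_Y]$ over all $\epsilon$-differentially private channels and all lists with $|T_y|\le\ell$. This also bounds the adversary's expected gain for any gain function with values in $[0,1]$ and prior vulnerability at most $\ell/K$.

Let $\Gamma(M)$ be the sum of the $M$ largest of the numbers $e^{-\epsilon|z|}$, for $z\in\{0,1\}^n$. Define

$$\Psi_\epsilon(\ell)=\frac1{\Gamma(K/\ell)}+\frac{\Gamma(\ell)}{\Gamma(2^n)} .$$

Each term corresponds to an attack that works against every key. The next theorem shows that one function, found by the probabilistic method, admits no substantially better attack.

**Theorem 4.** *Let $1\le k\le n$, and let $\ell$ range over the powers of two up to $K$.*

1) *Every balanced $f$ satisfies $V_\epsilon(f,\ell)\ge\Psi_\epsilon(\ell)/3$ for all $\epsilon$ and $\ell$.*
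2) *Some balanced $f$ satisfies $V_\epsilon(f,\ell)\le16n^2\,\Psi_\epsilon(\ell)$ for all $\epsilon$ and $\ell$ simultaneously.*

*Proof:* Put $M=K/\ell$. For 1), partition the keys into $M$ lists of size $\ell$, with preimages $A_1,\dots,A_M$. The points of these sets nearest to a given $x$ are distinct, so $\sum_je^{-\epsilon\,\mathrm{dist}(x,A_j)}\le\Gamma(M)$. By Lemma 2 we may output $j$ with probability $e^{-\epsilon\,\mathrm{dist}(x,A_j)}/(2\Gamma(M))$. This variant of the exponential mechanism [16] names the correct list with probability $1/(2\Gamma(M))$.

Alternatively, use randomized response and try the $\ell$ most likely noise patterns. This succeeds with probability at least $\Gamma(\ell)/\Gamma(2^n)$. The better of the two attacks gives 1).

For 2), choose $f$ uniformly among balanced functions. We show that the preimage of every list becomes a list-decodable code after few points are removed. Fix $\ell$ and a radius $0\le r\le n$, and put $m=\lceil2ev_r/M\rceil+2n$. Given a list $T$ of size $\ell$, start from $f^{-1}(T)$. As long as some ball of radius $r$ contains $m$ remaining points, remove $m$ of them.

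Suppose that for some $T$ this process lasts $j=\lceil8n\ell/m\rceil$ steps. Then there are $j$ disjoint sets of size $m$, each contained in a ball, that are all mapped into $T$. A given set of $mj$ points is mapped into a given $T$ with probability at most $M^{-mj}$. So the event has probability at most

$$K^\ell\left(2^n\binom{v_r}{m}M^{-m}\right)^j\le2^{n\ell}\,2^{(n-m)j}\le2^{n\ell-mj/2}\le8^{-n}.$$

There are at most $(n+1)^2<8^n$ pairs $(\ell,r)$. Hence there is an $f$ for which the process always removes fewer than $8n\ell$ points. This property does not involve $\epsilon$.

Now let $\mu$ be a posterior of $X$ under an $\epsilon$-differentially private channel. Fix $T$ and $r$. By Lemma 6.1, any $\ell$ points have mass at most $\Gamma(\ell)/\Gamma(2^n)$. So the removed points have mass at most $8n\,\Gamma(\ell)/\Gamma(2^n)$.

Let $A$ be the set of remaining points. Privacy bounds $\mu(x)$ by $e^{\epsilon r}$ times the average of $\mu$ over the ball of radius $r$ around $x$. Each ball contains fewer than $m$ points of $A$. Summing over $x\in A$ gives

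$$\mu(A)\le e^{\epsilon r}\,\frac{m-1}{v_r}\le\frac{(2n+6)\,e^{\epsilon r}}{\min(M,v_r)} .$$

Grouping the terms of $\Gamma(M)$ by Hamming weight shows that

$$\max_r e^{-\epsilon r}\min(M,v_r)\le\Gamma(M)\le(n+1)\max_r e^{-\epsilon r}\min(M,v_r). \tag{4}$$

For the maximizing $r$ we therefore have $\mu(A)\le(2n+6)(n+1)/\Gamma(M)\le16n^2/\Gamma(M)$. Adding the two contributions proves 2). ■

Taking $\ell=1$ and using (4) gives the optimal min-entropy leakage.

**Corollary 3.** *For uniform $X\in\{0,1\}^n$, the least worst-case min-entropy leakage of a balanced $k$-bit key under $\epsilon$-differentially private channels is*

$$\min_{0\le r\le n}\big(\epsilon r\log e+(k-\log v_r)_+\big)+O(\log n).$$

*For $k=\lfloor Rn\rfloor$, this equals $n\,\epsilon\,h^{-1}(R)\log e+o(n)$ if $R\le h(p)$, and $n(R-\log(1+e^{-\epsilon}))+o(n)$ otherwise.*

The asymptotic form follows from $\log v_r=nh(r/n)+o(n)$ for $r\le n/2$. For $k=n$, the expression is the one that Barthe and Köpf obtained as the limit of their covering-code method [2, Corollary 4]. Corollary 3 shows that its natural extension is the true optimum at every key length.

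The first attack in Theorem 4 also shows that the defect of a balanced key of linear length cannot be negligible. Fix $r$ with $e^{\epsilon r}\ge8e^\epsilon$, and let $M$ be the least power of two with $M\ge e^{\epsilon r}v_r$. Then $\Gamma(M)\le v_r+Me^{-\epsilon r}\le2Me^{-\epsilon r}$, so the attack succeeds with probability at least $2e^\epsilon/M$. Lemma 4 gives $\Delta_\epsilon(f)\ge e^\epsilon/M=n^{-O(1)}$.

## VII. Related Work

Our results connect three lines of work: leakage bounds for differential privacy, deterministic condensers, and wiretap coding.

Bounds on leakage about the whole database appear in [1], [2] for min-entropy, in [6], [15] for Shannon entropy, and in [19] for max-information under product distributions. These quantities can grow linearly with $n$. Kairouz, Oh and Viswanath [14] study the optimization over local channels that defines $H_\epsilon(P)$. Theorem 3 shows that this single-record quantity governs key derivation against arbitrary central mechanisms.

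McGregor et al. [15] observed that differentially private posteriors of uniform bits are strong versions of the sources of Santha and Vazirani [20]. Such sources admit no deterministic extractor. Reingold, Vadhan and Wigderson [18] proved this impossibility using sources that we would call flat. Our analysis shows that, for strong sources, flatness is asymptotically the only obstruction.

The closest constructions are deterministic condensers. Gavinsky and Pudlák [9] condense strong Santha–Vazirani sources to entropy rate close to one, and the use of Hamming syndromes for this purpose goes back to them. Doron et al. [7] use expander walks to obtain linear output length with a constant entropy gap, for a more general class of sources. Goodman, Li and Zuckerman [10] retain nearly all of the min-entropy of Chor–Goldreich sources. Our first stage adapts ideas from these works. They bound probabilities from above and do not identify the optimal constant. We add the exact two-sided ratio $e^\epsilon$, the exact thresholds, the transfer of approximate privacy, and the optimal guessing probabilities.

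Wyner [22] found the secrecy capacity for a known memoryless eavesdropper, and Yang, Schaefer and Poor [23] give the second-order term. Cheraghchi, Didier and Shokrollahi [4] build wiretap codes by inverting linear extractors, as we do. Privacy amplification [3] achieves vanishing leakage using a seed that is independent of the eavesdropper's channel; see [12] for extractor-based codes against adversarial channels. Leakage-resilient storage [5] restricts the leakage so that it cannot evaluate the decoder. In our setting there is no seed, and the channel may evaluate the decoder. This is why constant leakage is the best possible.

## VIII. Conclusion

For i.i.d. records, a fixed and efficiently computable function turns all but $I_\epsilon n+o(n)$ bits of the entropy of the data into a key that is asymptotically as private as one record. We determined the exact threshold rate and the optimal constant for the Shannon leakage. For uniform bits we also determined the optimal min-entropy leakage, which remains linear at positive rates.

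Two questions remain open. The first is whether an explicit function can match Theorem 4 for all list sizes. The second is what rate is achievable when the key must also survive errors in the stored data, since a differentially private mechanism can exploit the same redundancy as the decoder.

## Appendix

*Proof of Lemma 1:* The density $\varphi=Q/P$ has mean 1 under $P$ and takes values in an interval $[m,e^\epsilon m]$. Bounding $x\ln x$ by its chord on this interval gives

$$\mathbb E_P[\varphi\ln\varphi]\le\ln m+v(1-m)\le v-1-\ln v .$$

Equality holds if $m=1/v$ and $\varphi$ takes only the two endpoint values. This is compatible with mean 1 because $1\le v\le e^\epsilon$. It can be realized exactly for a suitable $P$, and approximately on large uniform sets.

For the second inequality, let $Q_s\propto P\varphi^s$. Then $\mathbb E_P[\varphi\ln\varphi]=\int_0^1s\,\mathrm{Var}_{Q_s}(\ln\varphi)\,ds$, and each variance is at most $\epsilon^2/4$. Apply this to an extremal $\varphi$. ■

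*Proof of Lemma 2:* Only the dummy symbol needs checking. Let $F=\sum_jF_j$. For neighbors $x,x'$,

$$1-F(x')\le1-e^{-\epsilon}F(x)\le e^\epsilon(1-F(x)).$$

The last step follows from $(1+e^{-\epsilon})F(x)\le1$. ■

*Proof of Lemma 3:* Put $\tilde J(s,y)=\Pr[Y=y]\,\tilde a_y(s)$. This matrix is within $\ell_1$-distance $\eta$ of the law of $(S,Y)$. Let $m_y=\min_s\tilde J(s,y)$ and $M=\sum_ym_y$. If $M=0$, then $\tilde J=0$ and $\eta\ge1$, so there is nothing to prove.

Every row of $\tilde J$ lies in the box $\prod_y[m_y,e^\epsilon m_y]$. If $M\le1/K\le e^\epsilon M$, move each row within this box, raising or lowering entries as needed, until its sum is $1/K$. Otherwise replace each row by $(m_y/(KM))_y$. In both cases the new matrix is the law of $(S^*,L(S^*))$ for an $\epsilon$-local $L$.

All entries of a row move in the same direction. So the total change is

$$\sum_s\Big|\frac1K-\sum_y\tilde J(s,y)\Big|\le\eta+2d_{\rm TV}(S,S^*).$$

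Adding $\eta$ and dividing by two gives the claim. ■

*Proof of Lemma 10:* Let $w_j$ be the probability that exactly $j$ first bits equal 1, and let $F_j$ be the conditional mean of $F$ on this event. To pass from $j$ to $j+1$, choose a uniformly random record with first bit 0 and redraw it conditioned on first bit 1. This coupling shows that $F_j$ and $F_{j+1}$ differ by a factor of at most $e^\epsilon$.

Let $j^*$ be a mode of $(w_j)$. Set $g_{-1}=g_m=0$, and define $g_0,\dots,g_{m-1}$ by

$$g_{j-1}+g_j=w_j\qquad(j\ne j^*).$$

Solving from both ends towards $j^*$, unimodality gives $g_j\ge0$ for all $j$. Put $w'_j=g_{j-1}+g_j$ for every $j$. Then $\sum_j(-1)^jw'_j=0$, whereas $\sum_j(-1)^jw_j=(1-2\theta)^m$. Since $w_{j^*}\ge1/(m+1)$, we get

$$|w'_{j^*}-w_{j^*}|=|1-2\theta|^m\le\tau w_{j^*}.$$

Each $g_j$ contributes $g_jF_j$ to one of the sums $\sum_{j\text{ even}}w'_jF_j$ and $\sum_{j\text{ odd}}w'_jF_j$, and $g_jF_{j+1}$ to the other. These sums therefore differ by a factor of at most $e^\epsilon$. Returning from $w'$ to $w$ changes only one of them, and by a factor of at most $1/(1-\tau)$. ■
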